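# A Memorylessness Proof of Differential Privacy for Event-Triggered Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Le Ny and Hirche (2019) proved that an event detector with an exponential threshold and Laplace comparison noise, run until its first event, is differentially private at a cost independent of the waiting time. This note gives a simpler proof, with the same constant. By memorylessness, the probability of stopping at a given period equals $\mathbb E[e^{-L}]$ for an explicit random variable $L$, and the privacy constant is the sensitivity of $L$. The argument uses no coupling, change of variables or density ratio. We then recover the stated bound for the complete sampler at release times, and at all times when the number of releases is capped in advance. At idle times, if the threshold is redrawn after each release, a bound in terms of the realized number of releases needs one additional term, which we determine exactly for horizon-independent bounds.

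*Keywords:* Differential privacy, Event-triggered sampling, Sparse vector technique, Memorylessness.

## 1. INTRODUCTION

A monitoring system that transmits only surprising measurements reveals information through its silences as well as its messages. Differential privacy (Dwork et al., 2006) can account for both, but charging each decision separately gives a cost that grows with the time horizon. Le Ny and Hirche (2019) avoid this growth with a sampler based on the sparse vector technique (Dwork et al., 2009). Their main result, Theorem 3, bounds the privacy loss up to the first event. Their Theorem 5, on the complete sampler, is deduced from it by composition.

Their proof follows the standard analysis of the technique (Dwork and Roth, 2014; Lyu et al., 2017), whose shortest versions known to us use a coupling (Barthe et al., 2016) or a randomness alignment (Zhang and Kifer, 2017; Ding et al., 2020). Exponential thresholds are also treated by Ding et al. (2020) and Durfee (2023). In these arguments, one chooses a translation of the noise that turns an execution on one input into an execution on an adjacent input. One then checks that it preserves the idle decisions, preserves the final decision, and stays in the support of the noise. A density comparison and a change of variables finish the proof.

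We replace the translation and its verification by a two-line calculation on a single input, after which the triangle inequality gives the theorem. Several ingredients have precedents. Summarizing the idle periods by a maximum comes from Dwork and Roth (2014, Theorem 3.23). Ding et al. (2021) use memorylessness to identify two private selection mechanisms, and log-Lipschitz tail probabilities are used by Shekelyan and Loukides (2022) and Liu et al. (2024). Reading a privacy constant from an exponent is the idea of the exponential mechanism (McSherry and Talwar, 2007). Closest in spirit is the exact stopping distribution of Durfee (2023, Lemma 3.3), which requires Gumbel noise with equal scales and so does not apply here. We are not aware of an earlier proof by the identity (5) below.

Section 2 defines the mechanism, and Section 3 proves its privacy guarantees. Section 4, on which these proofs do not depend, shows that the constants are optimal and that the original Theorem 5 needs a correction at idle times.

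*Notation.* We write $t^+=\max(t,0)$ and $x_{s:t}=(x_s,\dots,x_t)$. For a matrix, $\|\cdot\|_1$ is the norm induced by the vector 1-norm. The law $\mathrm{Exp}(\lambda)$ has tail function $e^{-\lambda t^+}$, $t\in\mathbb R$. The law $\mathrm{Lap}(\lambda)$ has density $\frac\lambda2e^{-\lambda|t|}$. It is the law of the difference of two independent $\mathrm{Exp}(\lambda)$ variables, since both have characteristic function $\lambda^2/(\lambda^2+s^2)$.

## 2. PROBLEM STATEMENT

### 2.1 Differential Privacy

Fix $\rho>0$. Two signals $x,x'\in(\mathbb R^n)^{\mathbb N}$ are *adjacent* if $\|x_k-x'_k\|_1\le\rho$ for every $k\ge0$. The *sensitivity* of a real function of the signal is the supremum of its variation over adjacent pairs. We write $\mathbb P_x$ for probability over the noise of a mechanism with input $x$.

**Definition 1.** A mechanism with output $Y$ is $\epsilon$-differentially private if $\mathbb P_x(Y\in B)\le e^\epsilon\,\mathbb P_{x'}(Y\in B)$ for all adjacent $x,x'$ and all measurable sets $B$.

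### 2.2 The Event-Triggered Sampler

Let $\lambda_\tau,\lambda_\nu,\lambda_x>0$. At period $k$, the sampler publishes $y_k\in\mathbb R^n\cup\{\bot\}$. From the earlier outputs $y_{0:k-1}$, an estimator computes a prediction $\bar x_k$ and a positive definite matrix $\bar\Sigma_k$. These define the score

$$q_k=\frac{\|\bar\Sigma_k^{-1/2}(x_k-\bar x_k)\|_1}{\|\bar\Sigma_k^{-1/2}\|_1}. \tag{1}$$

The detector holds a secret threshold $\tau\sim\mathrm{Exp}(\lambda_\tau)$, draws $\nu_k\sim\mathrm{Lap}(\lambda_\nu)$, and decides

$$\gamma_k=\begin{cases}\bot\ \text{(idle)},&\text{if }\tau\ge q_k-\nu_k,\\ \top\ \text{(event)},&\text{otherwise.}\end{cases} \tag{2}$$

If $\gamma_k=\bot$, then $y_k=\bot$ and the threshold is kept. If $\gamma_k=\top$, then $y_k=x_k+\xi_k$, where $\xi_k$ has $\mathrm{Lap}(\lambda_x)$ components, and the detector restarts with a new threshold. All draws are independent. Redrawing the threshold is implicit in the composition argument of Le Ny and Hirche; Remark 6 treats the alternative.

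The sampler may also publish an estimate $\hat x_k$ and a covariance $\Sigma_k$ computed from $y_{0:k}$. Le Ny and Hirche use a Kalman-type estimator. In Section 3, the estimator can be any measurable function of the published outputs.

## 3. PRIVACY OF THE EVENT-TRIGGERED SAMPLER

We use the memorylessness of $\tau$ in the following form. For $m\ge0$ and $t\in\mathbb R$,

$$\mathbb P(m\le\tau<t)=e^{-\lambda_\tau m}\,\mathbb P(m+\tau<t). \tag{3}$$

Indeed, both sides equal $(e^{-\lambda_\tau m}-e^{-\lambda_\tau t})^+$.

### 3.1 Privacy up to the First Event

As in the original paper, we first bound the sensitivity of the scores.

**Proposition 2.** For fixed earlier outputs, $q_k$ has sensitivity at most $\rho$.

**Proof.** By (1), $q_k=N(x_k-\bar x_k)$ for a norm $N\le\|\cdot\|_1$. Hence $q_k$ changes by at most $N(x_k-x'_k)\le\rho$. $\square$

Let $k_s$ be the first period with $\gamma_{k_s}=\top$.

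**Theorem 3.** The time $k_s$ is almost surely finite, and publishing $\gamma_{0:k_s}$ is $\epsilon_0$-differentially private, with $\epsilon_0=\rho(\lambda_\tau+2\lambda_\nu)$.

*Remark 4.* This is Theorem 3 of Le Ny and Hirche (2019), where the finiteness of $k_s$ is a hypothesis.

**Proof.** Until the first event all outputs are $\bot$, so we compute every score along this history. Fix $k$ and let

$$m=\max(0,\ q_0-\nu_0,\ \dots,\ q_{k-1}-\nu_{k-1}). \tag{4}$$

By (2), $k_s=k$ exactly when $m\le\tau<q_k-\nu_k$. Write $\nu_k=a-b$ with $a,b\sim\mathrm{Exp}(\lambda_\nu)$, so that $m,\tau,a,b$ are independent. Applying (3) given $(m,a,b)$, and then the tail formula for $b$ given $(m,\tau,a)$, we get

$$\begin{aligned}\mathbb P_x(k_s=k)&=\mathbb E\big[e^{-\lambda_\tau m}\,\mathbf 1\{b>m-q_k+\tau+a\}\big]\\&=\mathbb E\big[e^{-L}\big],\qquad L=\lambda_\tau m+\lambda_\nu(m-q_k+\tau+a)^+.\end{aligned}\tag{5}$$

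For each value of the noise, replacing $x$ by an adjacent $x'$ moves $m$ and $q_k$ by at most $\rho$ each, and therefore moves $L$ by at most $\rho\lambda_\tau+2\rho\lambda_\nu$. Thus $\mathbb P_x(k_s=k)\le e^{\epsilon_0}\,\mathbb P_{x'}(k_s=k)$.

Finally, almost surely some $\nu_j<-\tau$, and this forces $k_s\le j$ because $q_j\ge0$. Since $k_s$ determines the output, summing over $k$ proves the theorem. $\square$

Identity (5) holds for arbitrary real scores, so the method also covers the usual Laplace threshold. Write that threshold as $\tau-\tau'$, with $\tau'$ an independent copy of $\tau$, and add $\tau'$ to every score. The same bound on the stopping probabilities follows.

### 3.2 Privacy with Repeated Releases

The number of releases is itself an output. A bound that depends on it is therefore an *ex-post* guarantee (Ligett et al., 2017; Hartmann et al., 2022), and we state it for each sequence of decisions. Let $\epsilon_1=\rho(\lambda_\tau+2\lambda_\nu+\lambda_x)$ and $Y=(\gamma_{0:k},y_{0:k},\hat x_{0:k},\Sigma_{0:k})$.

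**Theorem 5.** Let $g\in\{\bot,\top\}^{k+1}$ contain $n_s$ events. For all adjacent $x,x'$ and all measurable $B$,

$$\mathbb P_x(Y\in B,\ \gamma_{0:k}=g)\le e^{\epsilon(g)}\,\mathbb P_{x'}(Y\in B,\ \gamma_{0:k}=g), \tag{6}$$

where

$$\epsilon(g)=n_s\epsilon_1+\rho\lambda_\tau\mathbf 1\{g_k=\bot\}.$$

In particular, for fixed $c\ge1$, the sampler halted at its $c$-th release is $c\epsilon_1$-differentially private at every time.

**Proof.** Since $Y$ is a function of $y_{0:k}$, it suffices to consider the latter. Let $S=\{j:g_j=\top\}$, and fix a candidate output $y$ with releases exactly on $S$. It determines all $\bar x_j$ and $\bar\Sigma_j$, and hence scores $q_{0:k}$ of sensitivity at most $\rho$. Let $\pi_x(y)$ be the probability that the detector, supplied with these fixed scores, produces $g$.

When $\xi_j=y_j-x_j$ for $j\in S$, induction on the period shows that the sampler outputs $y$ exactly when this fixed-score detector produces $g$. The $\xi_j$ are independent of the detector's noise. On the event $\gamma_{0:k}=g$, the released values therefore have the subprobability density

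$$p_x(y)=\pi_x(y)\prod_{j\in S}(\lambda_x/2)^n e^{-\lambda_x\|y_j-x_j\|_1}. \tag{7}$$

Cut $g$ after each $\top$. The pieces use independent noise, so $\pi_x(y)$ is a product with one factor per piece. Each of the $n_s$ completed pieces gives a factor of the form (5). If $g_k=\bot$, the last piece gives

$$\mathbb P(\tau\ge m)=\mathbb E[e^{-\lambda_\tau m}], \tag{8}$$

with $m$ formed as in (4) from all the periods of that piece.

On replacing $x$ by $x'$, the logarithm of a factor (5) moves by at most $\epsilon_0$, that of (8) by at most $\rho\lambda_\tau$, and that of a Laplace factor in (7) by at most $\rho\lambda_x$. Hence $p_x\le e^{\epsilon(g)}p_{x'}$, and integration gives (6).

For the halted sampler, each possible decision sequence either ends with the $c$-th event or contains at most $c-1$ events. In both cases $\epsilon(g)\le c\epsilon_1$. Summing (6) over these sequences proves the last claim. $\square$

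*Remark 6.* Suppose instead that the threshold is never redrawn. Form $m$ from all the idle periods, and write $\nu_j=a_j-b_j$ for $j\in S$. The decisions equal $g$ exactly when $m\le\tau<\min_{j\in S}(q_j-\nu_j)$, with $\min\emptyset=\infty$. The two steps of (5) give

$$\pi_x(y)=\mathbb E\exp\Big(-\lambda_\tau m-\lambda_\nu\sum_{j\in S}(m-q_j+\tau+a_j)^+\Big).$$

Thus (6) holds with $\epsilon(g)=\rho\lambda_\tau+\rho n_s(2\lambda_\nu+\lambda_x)$, which is at most $n_s\epsilon_1$ when $n_s\ge1$. This agrees with the bounds for a Laplace threshold in Lyu et al. (2017) and Hartmann et al. (2022).

## 4. SHARPNESS OF THE PRIVACY BOUNDS

Theorem 5 of Le Ny and Hirche (2019) states the bound $n_s\epsilon_1$ at all times, with $n_s$ the number of releases so far. This cannot hold literally. At an idle first period it would give zero privacy loss, whereas

$$\mathbb P_x(\gamma_0=\bot)=\mathbb E\big[e^{-\lambda_\tau(q_0-\nu_0)^+}\big]$$

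is strictly decreasing in $q_0$. With redrawn thresholds, the additional term in (6) is in fact needed for every $n_s$.

**Proposition 7.** For the sampler of Section 2.2, assume that $\bar x_j$ and $\bar\Sigma_j$ are continuous in the released values for each fixed decision sequence. Then $\epsilon_0$ cannot be decreased in Theorem 3. Moreover, for each possible pair $(n_s,g_k)$, no constant smaller than $\epsilon(g)$ makes (6) valid for all horizons and all sequences $g$ with that pair.

The assumption holds for the estimator of Le Ny and Hirche, where, given the decisions, $\bar x_j$ is affine in the released values and $\bar\Sigma_j$ is constant.

**Proof.** Consider $\ell\ge1$ idle periods followed by an event, with the two lists of scores

$$q_{0:\ell}=(\rho,\dots,\rho,\rho),\qquad q'_{0:\ell}=(2\rho,\dots,2\rho,0).$$

Let $L,L'$ be the corresponding variables in (5), and put $u=\max_{j<\ell}(-\nu_j)$. On the event $u\ge0$, which has probability $1-2^{-\ell}$, we have $L'=L+\epsilon_0$. Therefore

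$$\mathbb E[e^{-L}]\ge e^{\epsilon_0}\big(\mathbb E[e^{-L'}]-2^{-\ell}\big).$$

Since $\mathbb E[u^+]\le(\sum_{j<\ell}\mathbb E[\nu_j^2])^{1/2}$, we have $\mathbb E[L']=O(\sqrt\ell)$, and Jensen's inequality gives $\mathbb E[e^{-L'}]\ge e^{-O(\sqrt\ell)}$. The ratio $\mathbb E[e^{-L}]/\mathbb E[e^{-L'}]$ thus tends to $e^{\epsilon_0}$ as $\ell\to\infty$. The same argument, with $\lambda_\tau m$ in place of $L$, shows that the ratio of the factors (8) for the $\ell$ idle periods alone tends to $e^{\rho\lambda_\tau}$.

Now let $g$ consist of $n_s$ such completed pieces, followed by $\ell$ idle periods if $g_k=\bot$. Assign the above scores to each piece. We construct $x,x',y$ recursively. Given $y_{0:j-1}$, choose a coordinate vector $v_j$ at which $\bar\Sigma_j^{-1/2}$ attains its induced 1-norm, and set

$$x_j=\bar x_j+q_jv_j,\qquad x'_j=\bar x_j+q'_jv_j.$$

Take $y_j=x_j$ if $g_j=\top$, and $y_j=\bot$ otherwise. Let the two signals agree after period $k$.

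These signals are adjacent and have the prescribed scores along $y$, so a single completed piece proves the claim about Theorem 3. Each Laplace factor in (7) has ratio exactly $e^{\rho\lambda_x}$ at $y$. Hence $p_x(y)/p_{x'}(y)\to e^{\epsilon(g)}$ as $\ell\to\infty$. Both densities are positive and continuous in the released values, by (5), (7) and (8). Any smaller constant therefore violates (6) on a small neighborhood of $y$, once $\ell$ is large enough. $\square$

## REFERENCES

Barthe, G., Gaboardi, M., Grégoire, B., Hsu, J., and Strub, P.Y. (2016). Proving differential privacy via probabilistic couplings. arXiv:1601.05047.

Ding, Z., Kifer, D., Saghaian N. E., S.M., Steinke, T., Wang, Y., Xiao, Y., and Zhang, D. (2021). The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260.

Ding, Z., Wang, Y., Xiao, Y., Wang, G., Zhang, D., and Kifer, D. (2020). Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms. arXiv:2012.01592.

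Durfee, D. (2023). Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 265–284.

Dwork, C., Naor, M., Reingold, O., Rothblum, G.N., and Vadhan, S.P. (2009). On the complexity of differentially private data release: Efficient algorithms and hardness results. In *ACM Symposium on Theory of Computing*.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 211–407.

Hartmann, V., Bindschaedler, V., Bentkamp, A., and West, R. (2022). Privacy accounting εconomics: Improving differential privacy composition via a posteriori bounds. arXiv:2205.03470.

Le Ny, J. and Hirche, S. (2019). Differentially private event-triggered sampling. *IFAC-PapersOnLine*, 52(20), 303–308.

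Ligett, K., Neel, S., Roth, A., Waggoner, B., and Wu, Z.S. (2017). Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. In *Advances in Neural Information Processing Systems*.

Liu, Y., Wang, S., Liu, Y., Li, F., and Chen, H. (2024). Unleash the power of ellipsis: Accuracy-enhanced sparse vector technique with exponential noise. arXiv:2407.20068.

Lyu, M., Su, D., and Li, N. (2017). Understanding the sparse vector technique for differential privacy. *Proceedings of the VLDB Endowment*. arXiv:1603.01699.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In *IEEE Symposium on Foundations of Computer Science*, 94–103.

Shekelyan, M. and Loukides, G. (2022). Differentially private top-k selection via canonical Lipschitz mechanism. arXiv:2201.13376.

Zhang, D. and Kifer, D. (2017). LightDP: Towards automating differential privacy proofs. In *ACM Symposium on Principles of Programming Languages*.
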